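# Weighted Roll-Outs for AC4MPC: Super-Exponential Performance Bounds for Stabilizing Analytic Actors and for Gaussian Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** AC4MPC closes the horizon of a suboptimal model predictive controller with an $R$-step actor roll-out and a critic. For horizon $N$, discount factor $\gamma<1$ and a bounded critic with Bellman error $\delta$, Reiter et al. bound its excess cost over the actor by $2\gamma^{N+R}\delta/(1-\gamma)$. We replace the terminal cost by a signed combination of the $R+1$ value estimates that the same roll-out provides. With optimal weights, the bound is never worse. Suppose also that the actor steers all states uniformly to finitely many exponentially stable equilibria or cycles, near which its dynamics and the Bellman residual are analytic. Then, for large $R$, the bound gains a factor $\exp(-\kappa R^{1+1/n})$, where $n$ is the state dimension and $\kappa$ is any number below an explicit constant $\kappa^\star$. For fixed $N$ and one equilibrium with almost any positive spectrum, no weights improve on $\kappa^\star$ in the worst case. With additive Gaussian noise, bounded data and exact expectations, the factor holds for every $\kappa$, without smoothness or stability. None of the upper bounds requires globally optimal solutions.

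**Index Terms:** model predictive control, reinforcement learning, roll-out, convergence acceleration

## I. Introduction

Nonlinear model predictive control (MPC) optimizes a finite prediction and represents the remaining future by a terminal cost. Errors in this cost can make a bad plan look good. Under real-time constraints, the optimizer can moreover be expected only to improve on its initial guess.

Actor-critic reinforcement learning (RL) supplies both an initial guess and a terminal cost. The AC4MPC algorithm of Reiter et al. [1] optimizes $N$ inputs, simulates the actor for $R$ further steps, and evaluates the critic at the last state. The excess cost of its closed loop over the actor is at most a multiple of $\gamma^{N+R}$. Certifying a tolerance $\tau$ therefore takes of the order of $\log(1/\tau)$ simulated steps in every evaluation of the objective.

A roll-out, however, provides one value estimate for each possible truncation point, and their errors are related through the actor's dynamics. We combine these estimates so that the dominant errors cancel. For a stabilizing, locally analytic actor, the required roll-out length falls to the order of $(\log(1/\tau))^{n/(n+1)}$. The decision variables, the model evaluations per objective evaluation, and the requirement on the solver are unchanged.

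### A. Related Work

The closest result is [1, Thm. 2 and Cor. 4], whose telescoping argument we reuse. Truncated roll-outs are treated by Bertsekas [2] and appear in MPC as finite-tail costs [3], [4]. Their error estimates decay geometrically with the roll-out length. Hansson and Wahlberg [5] give sharp bounds for one-step lookahead in terms of a given value error.

Msaad and McAllister [6], [7] remove the excess cost by penalizing changes of the terminal state. Their terminal cost must dominate the corresponding change of the policy's value, and any slack can suppress true improvements. Corollary 3 combines their idea with our terminal cost, so that a super-exponentially small margin suffices. Terminal costs can also be improved by high-order Taylor expansions [8]. Our explicit weights need only first derivatives of the actor's closed loop.

Averaging over truncation points is familiar from TD($\lambda$) [9] and has been used in MPC [10], [11]. Cancellation by signed weights underlies Richardson extrapolation [12], and related ideas accelerate value iteration [13], [14].

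The analytic mechanism is classical. Krylov methods converge superlinearly for compact perturbations of the identity [15], and the exponent $1+1/n$ is known from dynamical determinants [16]–[18]. Our lower bounds use the fooling-function method [19]. What we add is a roll-out terminal cost that attains this rate on the whole state space from local analyticity, together with closed-loop bounds that match in the leading constant.

### B. Contribution

This paper provides:

- a performance bound for weighted roll-outs and suboptimal solvers, which contains the long-term bound of [1];
- an additional factor $\exp(-\kappa R^{1+1/n})$ for large $R$ and stabilizing, locally analytic actors, with an average-cost version for a single attracting orbit;
- the same factor for bounded, possibly nonsmooth, discounted problems with Gaussian noise and exact expectations;
- lower bounds showing that the plain roll-out remains geometric and that, for one equilibrium with almost any positive spectrum, our exponent and constant are optimal.

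### C. Outline

Sect. II fixes the setting. Sect. III introduces weighted roll-outs and proves the main result, Theorem 7. Sect. IV treats Gaussian disturbances, Sect. V gives examples and lower bounds, and Sect. VI discusses limitations.

## II. Preliminaries

We write $\mathbb N=\{0,1,\dots\}$ and $\operatorname{osc}g=\sup g-\inf g$. For $\alpha\in\mathbb N^n$, let $x^\alpha=\prod_l x_l^{\alpha_l}$, with $0^0=1$, and $|\alpha|=\sum_l\alpha_l$. The vector of ones is $\mathbf 1$.

Except in Sect. IV, the system is deterministic:
$$s_{j+1}=F(s_j,u_j),\qquad F:\mathbb S\times\mathbb U\to\mathbb S\subseteq\mathbb R^n .$$
The stage cost is $c\ge0$, and the discount factor is $\gamma\in(0,1]$.

### A. Reinforcement Learning

An actor $\hat\pi:\mathbb S\to\mathbb U$ and a critic $\hat J:\mathbb S\to\mathbb R$ are given. The actor's infinite-horizon cost is $J_{\hat\pi}$. Define
$$f(s)=F(s,\hat\pi(s)),\qquad Pg=g\circ f,\qquad BV=c(\cdot,\hat\pi(\cdot))+\gamma PV .$$
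Then $B^r\hat J(s)$ is the cost of an $r$-step roll-out from $s$, closed by the critic. The Bellman residual $\epsilon=B\hat J-\hat J$ satisfies
$$B^{r+1}\hat J-B^r\hat J=\gamma^rP^r\epsilon. \tag{1}$$

**Assumption 1 (Bellman error).** The critic is bounded, and $|\epsilon(s)|\le\delta$ on $\mathbb S$.

In [1, Cor. 4], continuity of $\hat J$ and boundedness of $\mathbb S$ serve only to bound the critic. We assume this bound directly.

### B. Nonlinear Model Predictive Control

For a plan $\mathbf u\in\mathbb U^N$ with predicted states $x_0=s,x_1,\dots,x_N$, the objective is
$$V_N(s,\mathbf u)=\sum_{k=0}^{N-1}\gamma^kc(x_k,u_k)+\gamma^NV_f(x_N).$$
The shifted plan is $\mathbf u^+=(u_1,\dots,u_{N-1},\hat\pi(x_N))$.

The first initial guess $\tilde{\mathbf u}_0$ is the actor's input sequence. At time $j$, the solver returns any plan $\mathbf u_j$ with
$$g_j:=V_N(s_j,\tilde{\mathbf u}_j)-V_N(s_j,\mathbf u_j)\ge0. \tag{2}$$
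Its first input is applied, and $\tilde{\mathbf u}_{j+1}=\mathbf u_j^+$. AC4MPC also compares with a fresh actor plan at each step. That comparison is allowed here but is not needed.

Let $\mathcal J_T(s)$ and $\hat{\mathcal J}_T(s)$ be the discounted $T$-step costs of this closed loop and of the actor. For $V_f=B^R\hat J$ and $\gamma<1$, the long-term guarantee of [1] is
$$\mathcal J_\infty(s)-\hat{\mathcal J}_\infty(s)\le\frac{2\gamma^{N+R}\delta}{1-\gamma}. \tag{3}$$

## III. Weighted Roll-Outs for Nonlinear Model Predictive Control

### A. Algorithm Description

We run the closed loop of Sect. II-B with the terminal cost
$$V_f=\sum_{r=0}^Rw_rB^r\hat J,\qquad w\in\mathbb R^{R+1},\quad\sum_{r=0}^Rw_r=1. \tag{4}$$
Evaluating it takes one $R$-step roll-out and $R+1$ critic evaluations. The *plain* roll-out of [1] has $w=(0,\dots,0,1)$.

Since $B$ is affine, (1) gives the residual of (4):
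$$\epsilon_w:=BV_f-V_f=\sum_{r=0}^Rw_r\gamma^rP^r\epsilon,\qquad\Delta_w:=\operatorname{osc}\epsilon_w .$$

The weights are fixed offline, in one of two ways.

*Optimal weights* minimize $\Delta_w$. A minimizer exists, because a seminorm attains its minimum on a finite-dimensional affine space. Comparison with the plain roll-out gives $\Delta_w\le2\gamma^R\delta$.

*Weights generated by $D$* are defined for an entire function $D(z)=\sum_kd_kz^k$ with real coefficients and $D(\gamma)\ne0$:
$$w_r=\frac{d_{R-r}\gamma^{R-r}}{Z_R},\qquad Z_R=\sum_{k=0}^Rd_k\gamma^k. \tag{5}$$
Since $Z_R\to D(\gamma)$, they exist for all large $R$, and $\sum_r|w_r|$ stays bounded as $R\to\infty$.

### B. Cost Reduction and Performance

We first reduce closed-loop performance to $\Delta_w$, following [1].

**Lemma 1 (Cost balance).** Let $z_j$ be the terminal state of the plan $\mathbf u_j$. Then
$$\mathcal J_T(s_0)+\gamma^TV_N(s_T,\tilde{\mathbf u}_T)=V_N(s_0,\tilde{\mathbf u}_0)+\sum_{j=0}^{T-1}\gamma^j\big(\gamma^N\epsilon_w(z_j)-g_j\big). \tag{6}$$

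*Proof.* Shifting replaces $V_f(z_j)$ by $BV_f(z_j)$. Hence
$$c(s_j,u_j)+\gamma V_N(s_{j+1},\tilde{\mathbf u}_{j+1})=V_N(s_j,\mathbf u_j)+\gamma^N\epsilon_w(z_j).$$
Insert (2), multiply by $\gamma^j$, and sum. ∎

**Theorem 2 (Performance).** Under Assumption 1, there is $C_w<\infty$, independent of $s$, $T$ and the solver, such that
$$\mathcal J_T(s)-\hat{\mathcal J}_T(s)\le\sum_{j=0}^{T-1}\gamma^j\big(\gamma^N\Delta_w-g_j\big)+\gamma^TC_w .$$
For $\gamma<1$, it follows that
$$\mathcal J_\infty(s)-\hat{\mathcal J}_\infty(s)\le\theta_w:=\frac{\gamma^N\Delta_w}{1-\gamma}.$$

*Proof.* A solver that always returns its initial guess reproduces the actor. Thus (6) also holds for the actor, with $g_j=0$. Subtract the two identities. The residuals differ by at most $\Delta_w$.

By Assumption 1, the functions $c(\cdot,\hat\pi(\cdot))$, $V_f$ and $B^NV_f$ are bounded. Since $c\ge0$, the terminal terms contribute at most $\gamma^TC_w$ with $C_w=\sup B^NV_f-\gamma^N\inf V_f$. ∎

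For optimal weights, $\theta_w$ never exceeds the right-hand side of (3). The same quantity controls how much improvement can be missed. Let $W_N$ be the objective with the exact terminal cost $J_{\hat\pi}$.

**Corollary 3.** Let Assumption 1 hold and $\gamma<1$.

1. Every plan $\mathbf v$ with $V_N(s,\mathbf u_0)\le V_N(s,\mathbf v)$ satisfies $\mathcal J_\infty(s)\le W_N(s,\mathbf v)+\theta_w$.
2. If the solver changes its initial guess only when $g_j\ge\theta_w$, then $\mathcal J_\infty(s)\le J_{\hat\pi}(s)$.

*Proof.* We have $J_{\hat\pi}-V_f=\sum_k\gamma^kP^k\epsilon_w$. Therefore
$$\frac{\gamma^N\inf\epsilon_w}{1-\gamma}\le W_N-V_N\le\frac{\gamma^N\sup\epsilon_w}{1-\gamma}.$$
By (6), $\mathcal J_\infty(s)\le V_N(s,\mathbf u_0)+\gamma^N\sup\epsilon_w/(1-\gamma)$, which gives the first claim.

In the second case, the display implies $W_N(s_j,\mathbf u_j)\le W_N(s_j,\tilde{\mathbf u}_j)$ for all $j$. Apply (6) with the terminal cost $J_{\hat\pi}\ge0$, whose residual is zero. ∎

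### C. Super-Exponential Decay

We now make $\Delta_w$ small. Regularity is needed only where the actor settles.

**Assumption 2 (Stabilizing, locally analytic actor).** The map $f$ has periodic orbits $\mathcal O_1,\dots,\mathcal O_m$, of periods $p_1,\dots,p_m\ge1$, with these properties:

1. $\sup_{s\in\mathbb S}\operatorname{dist}\big(f^k(s),\bigcup_i\mathcal O_i\big)\to0$ as $k\to\infty$.
2. Near the orbits, $f$ and $\epsilon$ coincide with real-analytic maps defined on an open subset of $\mathbb R^n$.
3. The Jacobian $A_i$ of $f^{p_i}$ at a point $o_i\in\mathcal O_i$ has eigenvalues $\lambda_{i,1},\dots,\lambda_{i,n}$ of modulus less than one.

The second condition holds for analytic models and costs with $\tanh$ networks. It also permits ReLU networks, saturations and exact penalties whose kinks avoid the orbits. Repeated or resonant eigenvalues are allowed.

For a real matrix $A$ whose eigenvalues $\lambda=(\lambda_1,\dots,\lambda_n)$ lie in the open unit disc, define the entire function
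$$D_A(z)=\prod_{\alpha\in\mathbb N^n}(1-\lambda^\alpha z).$$
This is the dynamical determinant of a fixed point [16]. Since $\sum_\alpha\lambda^{k\alpha}=1/\det(I-A^k)$, logarithmic differentiation shows that its coefficients are real and satisfy
$$d_0=1,\qquad kd_k=-\sum_{l=1}^k\frac{d_{k-l}}{\det(I-A^l)}.$$

Under Assumption 2, set
$$D(z)=\prod_{i=1}^mD_{A_i}(z^{p_i}),\qquad\Gamma^\star=\sum_{i=1}^m\frac{p_i^{\,n+1}}{n!\prod_l\log(1/|\lambda_{i,l}|)},\qquad\kappa^\star=\frac n{n+1}(\Gamma^\star)^{-1/n}. \tag{7}$$
An orbit with a zero eigenvalue contributes zero to $\Gamma^\star$, and $\kappa^\star=\infty$ if $\Gamma^\star=0$.

The proof uses three lemmas. The first identifies the weighted residual with a Taylor coefficient.

**Lemma 4 (Generating function).** Let $D$ be any function admissible in (5), and let $\bar\epsilon\in\mathbb R$. Put $E_s(z)=\sum_{k\ge0}(P^k\epsilon(s)-\bar\epsilon)z^k$. Suppose that each $DE_s$ extends to an entire function and that, for constants $M,\Gamma,C>0$,
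$$\max_{|z|=e^y}|D(z)E_s(z)|\le M\exp\Big(\frac{\Gamma y^{n+1}}{n+1}+Cy^n\Big)\qquad(s\in\mathbb S,\ y\ge1). \tag{8}$$
Then, for every $\kappa<\frac n{n+1}\Gamma^{-1/n}$, the weights (5) satisfy
$$\Delta_w\le M\gamma^R\exp(-\kappa R^{1+1/n})\qquad(R\ge R_0),$$
where $R_0$ depends only on $D,\gamma,n,\Gamma,C$ and $\kappa$.

*Proof.* By (5),
$$\epsilon_w(s)=\frac{\gamma^R}{Z_R}\sum_{r=0}^Rd_{R-r}P^r\epsilon(s).$$
Up to a constant independent of $s$, the sum is the coefficient of $z^R$ in $DE_s$. Cauchy's estimate with $y=(R/\Gamma)^{1/n}$ bounds this coefficient by
$$M\exp\Big(-\frac n{n+1}\Gamma^{-1/n}R^{1+1/n}+\frac{CR}\Gamma\Big).$$
For large $R$, the slack in $\kappa$ absorbs the term $CR/\Gamma$ and the factor $2/|Z_R|$. ∎

**Lemma 5 (Counting modes).** For $a\in(0,\infty)^n$, let $\Gamma_a=1/(n!\prod_la_l)$ and $\mathcal N(v)=\#\{\alpha\in\mathbb N^n:a\cdot\alpha\le v\}$. For $v\ge0$ and $y\ge1$,
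$$\Gamma_av^n\le\mathcal N(v)\le\Gamma_a\Big(v+\sum_la_l\Big)^n,\qquad\sum_\alpha\log(1+e^{y-a\cdot\alpha})\le\frac{\Gamma_ay^{n+1}}{n+1}+O(y^n).$$

*Proof.* The cubes $\alpha+[0,1)^n$ with $a\cdot\alpha\le v$ cover the simplex $\{x\ge0:a\cdot x\le v\}$. They lie in the simplex with $v+\sum_la_l$ in place of $v$. Comparing volumes gives the first claim. The sum in the second claim equals
$$\int_0^\infty\frac{\mathcal N(v)}{1+e^{v-y}}\,dv\le\int_0^y\mathcal N(v)\,dv+\int_y^\infty\mathcal N(v)e^{y-v}\,dv .$$
Insert the upper bound on $\mathcal N$. ∎

Let $\mathcal W$ be the Banach algebra of complex power series $g=\sum_\alpha g_\alpha x^\alpha$ with norm $\|g\|=\sum_\alpha|g_\alpha|$. This norm bounds $|g|$ on the closed unit polydisc. For a formal series $G=\sum_kG_kz^k$ with coefficients in $\mathcal W$ or $\mathbb C$, put $\|G\|_t=\sum_k\|G_k\|t^k$. This norm is also submultiplicative.

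**Lemma 6 (Local cancellation).** Let $h\in\mathcal W^n$ satisfy $h(0)=0$ and $\|h_l\|\le r_l<1$, and let its Jacobian $A$ at zero be upper triangular. For $g\in\mathcal W$, put $Kg=g\circ h$ and $G_g=\sum_kz^kK^kg$. Then, for $t\ge1$,
$$\|D_AG_g\|_t\le2\|g\|\prod_\alpha(1+tr^\alpha).$$

*Proof.* Enumerate the multi-indices as $\alpha^{(0)},\alpha^{(1)},\dots$, first by increasing $|\alpha|$ and then by increasing $\sum_ll\alpha_l$. Write
$$m_k=x^{\alpha^{(k)}},\qquad\mu_k=\lambda^{\alpha^{(k)}},\qquad\rho_k=r^{\alpha^{(k)}},$$
where $\lambda$ is the diagonal of $A$. Let $\mathcal W_k$ be the closed span of $m_k,m_{k+1},\dots$.

Off-diagonal linear terms of $h$ increase $\sum_ll\alpha_l$, and nonlinear terms increase the degree. Together with $\|Km_k\|\le\rho_k$, this gives
$$Km_k=\mu_km_k+q_k,\qquad q_k\in\mathcal W_{k+1},\qquad|\mu_k|+\|q_k\|\le\rho_k. \tag{9}$$

Put $D_k=\prod_{l\ge k}(1-\mu_lz)$ and $\Pi_k=\prod_{l\ge k}(1+t\rho_l)$, so that $\|D_k\|_t\le\Pi_k$. We prove by downward induction that
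$$\|D_kG_g\|_t\le2\|g\|\,\Pi_k\qquad(g\in\mathcal W_k). \tag{10}$$

For large $k$, (9) shows that $K$ maps $\mathcal W_k$ into itself with norm at most $1/(2t)$. Then $\|G_g\|_t\le2\|g\|$, and (10) follows.

Assume (10) for $k+1$. For $g\in\mathcal W_{k+1}$, multiplication by $1-\mu_kz$ gives the required bound. For the monomial $m_k$, (9) gives $(1-\mu_kz)G_{m_k}=m_k+zG_{q_k}$. Hence
$$\|D_kG_{m_k}\|_t=\|D_{k+1}(m_k+zG_{q_k})\|_t\le(1+2t\rho_k)\Pi_{k+1}\le2\Pi_k .$$
Every $g\in\mathcal W_k$ has the form $\beta m_k+g'$ with $g'\in\mathcal W_{k+1}$ and $\|g\|=|\beta|+\|g'\|$. This proves (10) for $k$. The lemma is the case $k=0$. ∎

**Theorem 7 (Super-exponential performance).** Let Assumptions 1 and 2 hold, and let $0<\kappa<\kappa^\star$. There is $R_0$, independent of $N$, the solver and the initial state, such that the following holds for $R\ge R_0$.

1. If $\gamma<1$, the weights generated by $D$ in (7) give
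$$\mathcal J_\infty(s)-\hat{\mathcal J}_\infty(s)\le\theta_w\le\frac{2\gamma^{N+R}\delta}{1-\gamma}\,\exp(-\kappa R^{1+1/n}). \tag{11}$$
2. If $\gamma=1$ and there is a single orbit, the weights generated by $D(z)/(1-z)$ give
$$\limsup_{T\to\infty}\frac{\mathcal J_T(s)-\hat{\mathcal J}_T(s)}T\le2\delta\exp(-\kappa R^{1+1/n}).$$

Both bounds also hold for optimal weights.

*Proof.* If $\delta=0$, then $\Delta_w=0$ and Theorem 2 suffices. Let $\delta>0$. Choose $r_{i,l}\in(|\lambda_{i,l}|,1)$, and define $\Gamma$ by replacing $|\lambda_{i,l}|$ with $r_{i,l}$ in $\Gamma^\star$. Take the $r_{i,l}$ small enough that $\kappa<\frac n{n+1}\Gamma^{-1/n}$. We verify (8).

*Near an orbit.* Center complex coordinates at $o_i$ and make $A_i$ upper triangular. A diagonal scaling makes its off-diagonal entries arbitrarily small. A subsequent uniform scaling makes the nonlinear part of the return map $h=f^{p_i}$ arbitrarily small in $\mathcal W$. We can thus arrange that $\|h_l\|\le r_{i,l}$ and that
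$$\phi_k:=\epsilon\circ f^k-\bar\epsilon\in\mathcal W\qquad(0\le k<p_i).$$

Let $U_i$ be the set of states whose coordinates lie in the closed unit polydisc. It is a neighborhood of $o_i$ in $\mathbb S$. For a small enough scale, the analytic representations of $f$ and $\epsilon$ apply throughout one period from $U_i$, and $f^{p_i}(U_i)\subseteq U_i$. For $s\in U_i$ with coordinates $x$,
$$E_s(z)=\sum_{k<p_i}z^k\,G_{\phi_k}(z^{p_i})(x).$$
Lemma 6 therefore gives, for $t\ge1$ and a constant $C_i$,
$$\|D_{A_i}(z^{p_i})E_s\|_t\le C_it^{p_i}\prod_\alpha(1+t^{p_i}r_i^\alpha).$$

*On the whole state space.* By uniform attraction and continuity near the orbits, there is $k_0$ such that every $s$ reaches some $U_i$ after $k\le k_0$ steps. Then
$$E_s(z)=\sum_{l<k}\big(\epsilon(f^ls)-\bar\epsilon\big)z^l+z^kE_{f^k(s)}(z).$$
The coefficients of the first sum are bounded by $\delta+|\bar\epsilon|$. Each factor of $D$ satisfies $\|D_{A_i}(z^{p_i})\|_t\le\prod_\alpha(1+t^{p_i}r_i^\alpha)$. Consequently,
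$$\sup_{s\in\mathbb S}\|DE_s\|_t\le C't^{k_0+\max_ip_i}\prod_i\prod_\alpha(1+t^{p_i}r_i^\alpha).$$
This is finite for every $t\ge1$, so $DE_s$ is entire. Put $t=e^y$ and apply Lemma 5 to each orbit, with $p_iy$ in place of $y$. This yields (8) with $M=\delta$ and a suitable $C$.

*Conclusion.* For $\gamma<1$, take $\bar\epsilon=0$. The function $D$ has no zeros in the open unit disc, so Lemma 4 and Theorem 2 give (11).

For $\gamma=1$ and a single orbit, $D$ has a simple zero at $1$. Take $\bar\epsilon$ to be the mean of $\epsilon$ over the orbit. The coefficients of $E_s$ then have Cesàro mean zero, so $(1-z)E_s(z)\to0$ as $z\uparrow1$. Hence $DE_s$ vanishes at $1$, and $DE_s/(1-z)$ is entire. It satisfies (8), since $|1-z|\ge1$ for $|z|\ge e$. Apply Lemma 4 to $D/(1-z)$, and then Theorem 2.

Optimal weights can only decrease $\Delta_w$. ∎

In (3), the parameters $N$ and $R$ enter only through their sum. Theorem 7 separates them: an optimized step contributes a factor $\gamma$, whereas roll-out steps become progressively more effective. This supports the advice in [1] to compensate for an inaccurate critic by increasing $R$.

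## IV. Gaussian Disturbances

Process noise can replace Assumption 2. Consider
$$s_{j+1}=F(s_j,u_j)+\sigma\xi_j$$
on $\mathbb S=\mathbb R^n$, with $\sigma>0$ and independent standard Gaussian vectors $\xi_j$. All maps, including the solver, are measurable. Plans are $N$-tuples of feedback laws, shifting appends $\hat\pi$, and all costs are exact expectations. Now
$$Pg(s)=\mathbb E\,g(f(s)+\sigma\xi).$$

For bounded $c$ and $\hat J$, the one-step identity in Lemma 1 holds in conditional expectation. Thus (6) and Theorem 2 hold in expectation, with the same proofs.

We use the following fact [20, Ch. IV, §1, and Ch. V, Thm. 5.1]. Let $P$ be a trace-class operator on a Hilbert space, with singular values $\varsigma_k$. Then $D(z)=\det(I-zP)$ is entire and vanishes exactly at the reciprocals of the nonzero eigenvalues. Both $|D(z)|$ and, away from these zeros, $\|D(z)(I-zP)^{-1}\|$ are at most $\prod_k(1+|z|\varsigma_k)$.

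**Theorem 8 (Performance under noise).** Let Assumption 1 hold, let $c$ and $f$ be bounded, and let $\gamma<1$. There are weights, depending only on $f,\sigma,\gamma$ and $R$, such that for every $\kappa>0$ the bound (11) holds for all $R\ge R_0(f,\sigma,\gamma,\kappa)$.

*Proof.* Let $|f|\le b$. Let $\nu$ be the law of $\sigma\xi$, and let $H_\alpha$ be the orthonormal Hermite basis of $L^2(\nu)$. Expanding the density of a shifted Gaussian with respect to $\nu$ gives
$$Pg(s)=\sum_\alpha\frac{(f(s)/\sigma)^\alpha}{\sqrt{\alpha!}}\,\langle g,H_\alpha\rangle .$$

Fix $r\in(0,1)$. Then $P=ST_r$, where $T_rH_\alpha=r^{|\alpha|}H_\alpha$ and $S$ is given by the same series with $f/r$ in place of $f$. By the Cauchy–Schwarz inequality,
$$\sup_s|Sg(s)|\le C_r\|g\|_{L^2(\nu)},\qquad C_r=\exp\frac{b^2}{2r^2\sigma^2}.$$
Thus $P$ maps $L^2(\nu)$ into the bounded functions. Its singular values are at most $C_r$ times those of $T_r$, so it is trace class.

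Let $D(z)=\det(I-zP)$, which has real coefficients. If $D(\gamma)=0$, some $g\neq0$ satisfies $g=\gamma Pg$. This $g$ is bounded, and $\|g\|_\infty\le\gamma\|g\|_\infty$ gives a contradiction. Hence $D$ generates weights by (5).

With $\bar\epsilon=0$ and $|z|$ small,
$$E_s(z)=\epsilon(s)+z\,\big[P(I-zP)^{-1}\epsilon\big](s).$$
By the cited fact, $DE_s$ extends to an entire function, and for $|z|=t$,
$$|D(z)E_s(z)|\le\delta(1+tC_r)\prod_\alpha\big(1+tC_rr^{|\alpha|}\big).$$
Lemma 5 gives (8) with $M=\delta$ and $\Gamma=1/(n!\log^n(1/r))$. Choosing $r$ small makes $\Gamma$ arbitrarily small without changing $D$. Lemma 4 and Theorem 2 complete the proof. ∎

## V. Examples and Lower Bounds

We return to deterministic systems.

### A. Illustrative Examples

Let $\mathbb S=[0,1]$, $f(s)=s/2$ and $\gamma=1$. Let $\epsilon(s)=\sum_{l\ge0}\epsilon_ls^l$ with $\sum_{l\ge1}|\epsilon_l|\le1$. By Euler's identity, the weights of Theorem 7 are generated by
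$$\prod_{k\ge1}(1-2^{-k}z)=\sum_{k\ge0}\frac{(-z)^k}{\prod_{i=1}^k(2^i-1)}=1-z+\frac{z^2}3-\frac{z^3}{21}+\cdots .$$
The monomial $s^l$ cancels one factor of this product, which cannot increase the modulus of any coefficient. Since $Z_R\ge2/7$ for $R\ge2$,
$$\Delta_w\le\frac{7}{2\prod_{i=1}^R(2^i-1)}.$$
For $R=10$, this is below $3.4\cdot10^{-16}$. With $\epsilon(s)=s$, the plain roll-out has $\Delta_w=2^{-R}$ and needs $R=52$ for that accuracy.

Analyticity without stability is not enough. Take $f(s)=2s^2-1$ on $[-1,1]$, with $\epsilon(s)=\delta s$ and $\gamma<1$. Then
$$\epsilon_w(\cos\vartheta)=\delta\sum_rw_r\gamma^r\cos(2^r\vartheta).$$
For uniform $\vartheta$, its variance is $\frac{\delta^2}2\sum_rw_r^2\gamma^{2r}$. By the Cauchy–Schwarz inequality, this is at least $\frac{\delta^2}2(1-\gamma^2)\gamma^{2R}$. Hence all weights satisfy $\Delta_w\ge\delta\gamma^R\sqrt{2(1-\gamma^2)}$.

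### B. Worst-Case Closed-Loop Performance

Fix $\gamma\in(0,1)$, $N$ and $a\in(0,\infty)^n$, and let $A=\operatorname{diag}(e^{-a_l})$. Take
$$\mathbb S=[0,1]^n\cup\{s^\circ\},\qquad\mathbb U=\{0,1\},\qquad\hat\pi\equiv0,\qquad\hat J\equiv\frac1{1-\gamma},$$
with initial state $s^\circ=2\cdot\mathbf 1$. Define
$$F(s^\circ,u)=u\mathbf 1,\qquad c(s^\circ,u)=1-\eta u,$$
$$F(s,u)=As,\qquad c(s,u)=1+\varphi(s)\qquad(s\in[0,1]^n).$$
The family is indexed by $\eta\in[0,1]$ and by real polynomials $\varphi$ with $\varphi(0)=0$ and $\|\varphi\|\le1$.

Here $\epsilon=\varphi$ on the cube and $\epsilon(s^\circ)=0$. Both assumptions hold, with $\delta=1$ and
$$\kappa^\star=\frac n{n+1}\Big(n!\prod_la_l\Big)^{1/n}.$$
Lemma 6 applies without rescaling, and $k_0=1$. Hence (11) holds with a single $R_0$ for the whole family.

Only the first input matters. Choosing $u_0=1$ has the excess cost
$$\Sigma(\varphi)-\eta,\qquad\Sigma(\varphi)=\sum_{j\ge0}\gamma^{j+1}\varphi(A^j\mathbf 1). \tag{12}$$

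Any lower bound must exclude the controller that simply follows the actor. We call a deterministic controller *responsive* if it chooses $u_0=1$ whenever $\varphi=0$ and $\eta>0$. In that case the critic is exact and the gain is real.

**Theorem 9 (Sharpness).** For Lebesgue-almost every $a$, the worst-case excess cost over this family has the following lower bounds, with $o(1)$ taken as $R\to\infty$ or $Q\to\infty$.

1. For the plain roll-out and a globally optimal solver, it is at least $\frac{1-\gamma}2(\gamma e^{-a_1})^{N+R}$.
2. For a globally optimal solver and any weights, even problem-dependent ones, it is at least
$$\exp\big(-(\kappa^\star+o(1))R^{1+1/n}\big).$$
The same holds for every responsive controller whose first input depends on $\varphi$ only through its values at states reachable within $N+R$ steps.
3. Suppose that a responsive controller, before its first input, accesses $\varphi$ only through values and gradients at $Q$ adaptively chosen points. Then it is at least
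$$\exp\big(-(2\kappa^\star+o(1))Q^{1+1/n}\big).$$

*Proof.* Put $L=N+R$.

*Claim 1.* Take $\varphi(s)=(1-\gamma)s_1$. Let $\tau$ be the part of $\Sigma(\varphi)$ with $j\ge L-1$, and set $\eta=\Sigma(\varphi)-\tau/2\in[0,1]$. The plain objective omits $\tau$ and predicts a gain of $\tau/2$ from $u_0=1$. By (12), the actual loss is $\tau/2\ge\frac{1-\gamma}2(\gamma e^{-a_1})^L$.

*An interpolation estimate.* For almost every $a$, there is $c_a\in(0,1]$ such that
$$|a\cdot k|\ge c_a|k|_\infty^{-n}\qquad(k\in\mathbb Z^n\setminus\{0\}). \tag{13}$$
Indeed, within a bounded box, the set where $|a\cdot k|<|k|_\infty^{-n}$ has measure $O(|k|_\infty^{-n-1})$. These measures are summable. The Borel–Cantelli lemma gives (13) after removing the hyperplanes $a\cdot k=0$.

Let $b_0<\dots<b_Q$ be the $Q+1$ smallest values of $a\cdot\alpha$ with $\alpha\ne0$. Denote their multi-indices by $\alpha^{(k)}$, and put $\mu_k=e^{-b_k}$. Lemma 5 gives $b_k\sim(k/\Gamma_a)^{1/n}$, so
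$$\sum_{k=0}^Qb_k=(\kappa^\star+o(1))Q^{1+1/n}.$$
All entries of these multi-indices are at most $Q+1$. By (13), for $k\ne l$,
$$|\mu_k-\mu_l|\ge\mu_l\big(1-e^{-|b_k-b_l|}\big)\ge\mu_l\zeta,\qquad\zeta=\tfrac12c_a(Q+1)^{-n}.$$
Hence the Lagrange polynomials $\ell_k(z)=\prod_{l\ne k}\frac{z-\mu_l}{\mu_k-\mu_l}=\sum_j\ell_{kj}z^j$ satisfy
$$\sum_j|\ell_{kj}|\le(2/\zeta)^Qe^{\sum_lb_l}.$$

Consider a real polynomial $\psi=\sum_{k=0}^Q\psi_kx^{\alpha^{(k)}}$ with $\|\psi\|=1$. Since $\psi(A^j\mathbf 1)=\sum_k\psi_k\mu_k^j$, we have $\psi_k=\sum_j\ell_{kj}\psi(A^j\mathbf 1)$. Some $|\psi_k|$ is at least $1/(Q+1)$. Therefore
$$\max_{0\le j\le Q}|\psi(A^j\mathbf 1)|\ge\chi_Q:=\frac{(\zeta/2)^Qe^{-\sum_lb_l}}{Q+1}=\exp\big(-(\kappa^\star+o(1))Q^{1+1/n}\big). \tag{14}$$
By counting dimensions, such a $\psi$ can be chosen to vanish at any $Q$ prescribed points.

*Claim 2.* Take $Q=L$, and let $\psi$ vanish at $A^j\mathbf 1$ for $0\le j<Q$. By Rolle's theorem, the exponential sum $y\mapsto\sum_k\psi_ke^{-b_ky}$ has at most $Q$ real zeros. It therefore has constant sign for $y>Q-1$, and we may take this sign to be positive. Then (14) gives $\Sigma(\psi)\ge\gamma^{Q+1}\chi_Q$.

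Set $\varphi=\psi$ and $\eta=\gamma^{Q+1}\chi_Q/2$. The polynomial $\varphi$ vanishes at every state of the cube reachable within $L$ steps. A responsive controller of the stated kind therefore acts as it would for $\varphi=0$ and chooses $u_0=1$.

Moreover, all estimates $B^r\hat J$ with $r\le R$ equal $1/(1-\gamma)$ at both possible terminal states. Every weighted objective thus also prefers $u_0=1$. By (12), the loss is at least $\eta$, which has the claimed size because $N$ is fixed.

*Claim 3.* Set $\eta=\gamma^{Q+1}\chi_Q^2/2$ and run the controller with $\varphi=0$. Let $\psi$ vanish at its query points, and replace $\varphi$ by $\psi^2$, which belongs to the family. All queried values and gradients remain zero, so the controller again chooses $u_0=1$. By (14), $\Sigma(\psi^2)\ge2\eta$. The loss is at least $\eta$. ∎

Together, Theorems 7 and 9 determine the best worst-case loss of weighted AC4MPC with a globally optimal solver on this family. It equals $\exp(-(\kappa^\star+o(1))R^{1+1/n})$. Claim 1 shows that Assumption 2 alone, without the weights, does not produce this rate.

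## VI. Conclusion, Discussion, and Outlook

Reweighting the roll-out turns the geometric guarantee of AC4MPC into a super-exponential one in two settings: stabilizing, locally analytic actors, and bounded problems with Gaussian noise. The solver only has to return a plan no worse than its initial guess. Outside these settings, optimal weights retain the bound (3), and the second example of Sect. V-A shows that its rate cannot always be improved by reducing $\Delta_w$.

The rates are asymptotic. The threshold $R_0$ can be large for long transients, slow modes, high dimension or weak noise. The analysis assumes an exact model and exact arithmetic, and Sect. IV also assumes exact expectations. Sharpness is proved only for a single equilibrium with generic positive spectrum. The sharp constants for several orbits, and the effect of inexact Jacobians or sampled expectations, remain open.
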